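# The optimal trade-off between nodes and edges in exact distance networks for layouts with rectangular barriers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Bhadury and Nagi locate a supply facility and input/output (I/O) points among $n$ rectangular barriers by searching a network that preserves rectilinear travel distances. They prune this network with dominance rules. We determine how far such a network can be reduced. Suppose it must preserve exactly all distances between facility vertices and probe termination points, and may use $s$ further nodes. Then the number of edges needed in the worst case is $\Theta(n^2\log r/r)$, where $r=\min\{s+2,n\}$. In particular, pruning alone cannot remove the quadratic worst case, whereas $O(n)$ nodes and $O(n\log n)$ edges can always be attained together. The lower bound allows nodes and edges with no geometric meaning. The matching construction is deterministic and takes polynomially many arithmetic operations. It can also be arranged that the members of a given list of supply locations connect to the network with $O(n\log r/r)$ edges each, on average.

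**Scope and purpose**

A layout planner who compares many supply locations can describe travel on the shop floor by one network and reuse it. Junctions in the open floor let routes share edges, but each junction needs edges of its own. This paper finds, up to a constant factor, the worst-case value of a given number of junctions. The results concern the size of the network. We do not optimize the constants or the time needed to build it.

**Keywords:** Location with barriers, Rectilinear metric, Dominance rules, Distance-preserving network, Steiner points, Lower bounds

## 1. Introduction

Rectilinear travel around barriers is commonly reduced to travel on a finite network, an approach developed by Larson and Li [1]. Wang et al. [2] use it to locate a supply facility together with the I/O points of $n$ rectangular demand facilities. Their nodes are the supply point, the facility vertices, and points where axis-parallel probes strike a facility. There are $O(n)$ nodes, but possibly a quadratic number of edges. Section 6 of [2] gives dominance rules that delete edges while preserving distances, without improving the worst-case bounds. We ask what the best possible rules could achieve, and how the answer changes when a limited number of nodes may be added.

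Sparse networks are known when many nodes may be added. Clarkson et al. [3] and Widmayer [4] obtain $O(n\log n)$ nodes and edges by projecting vertices onto recursively chosen cut lines. Sharing the projections among groups of vertices gives $O(n\log^{1/2}n)$ nodes and $O(n\log^{3/2}n)$ edges (Clarkson et al. [5]; see also Lee et al. [6]). With groups large enough to leave $O(n)$ nodes, this method gives $O(n\log^2n)$ edges, and we know of no better published bound for that many nodes. For point sets without barriers, networks made of horizontal and vertical edges have worst-case size $\Theta(n\log n)$ (Gudmundsson et al. [7]).

We determine the entire trade-off. The lower bound applies to every weighted graph with the correct distances. The upper bound shows that the extra logarithm in the earlier constructions can be removed from the nodes and the edges at the same time.

Several of our tools have precedents. The lower-bound layout rests on the bit-reversal permutation, and its $\Omega(n\log n)$ part adapts a counting argument known from binary search trees (Wilber [8], Demaine et al. [9]). Chazelle et al. [10] sparsify Delaunay triangulations by adding points that destroy many edges. They, and Smorodinsky and Sharir [11], give bounds for finding a point in many of the rectangles spanned by a point set. The latter paper also gives examples in which no point lies in too many rectangles, the property behind our lower bound. The piercing bounds of [10, 11] lose the square of a logarithm, and we can afford only one, so we prove the version we need. That proof borrows the swapping-walkers argument, usually credited to Friedgut, for the increasing-trail theorem of Graham and Kleitman [12].

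A piercing bound does not by itself give a sparse network, because a new node may create more edges than it destroys. The central step of our construction therefore chooses the new nodes together, so that they also destroy one another's edges. We do this with the online gradient method of Zinkevich [13].

Section 2 defines the problem and states the results. Section 3 proves the lower bounds. Section 4 treats the piercing of rectangles, and Section 5 locates the added nodes. Section 6 assembles the network and connects the supply points. Section 7 concludes.

## 2. Problem formulation

The floor is an axis-parallel rectangle containing $n\ge2$ demand facilities. These are closed axis-parallel rectangles of positive area with disjoint interiors. A subset of the floor is *free* if it avoids these interiors. A *feasible path* is a free path made of horizontal and vertical segments, and $d_1(u,v)$ is the length of a shortest feasible path from $u$ to $v$. Two points are *$L_1$-visible* if a feasible path with at most one bend joins them.

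We write $\|\cdot\|$ for the $L_1$ norm and $R(u,v)$ for the smallest closed axis-parallel rectangle containing $u$ and $v$. Inequalities between points hold coordinatewise. Logarithms have base 2. Running times count arithmetic operations and comparisons.

A *probe termination point* is a point at which an axis-parallel ray from a facility vertex is stopped by a facility. The vertices and probe termination points form the set $T$ of *terminals*. We use only three properties of $T$: it contains all vertices, it lies on the facility perimeters, and $n\le|T|\le20n$.

An *exact network* is an undirected graph with nonnegative edge lengths whose nodes include $T$, and in which the distance between any two terminals equals their $d_1$ distance. Its other nodes are *auxiliary* and need not be points of the plane. To *attach* a free point $q$ is to add a node for $q$, with edges to existing nodes, so that its distance to each terminal $t$ is $d_1(q,t)$. Different points are attached separately to the same network.

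Throughout, $s\ge0$ is an integer and $r=\min\{s+2,n\}$. All implied constants are absolute.

**Theorem 1.** *(i) For all $n$ and $s$, there is a layout of $n$ facilities in which every exact network with at most $s$ auxiliary nodes has at least $n^2\log r/(128r)$ edges.*

*(ii) For every layout of $n$ facilities, an exact network with at most $s$ auxiliary nodes and $O(n^2\log r/r)$ edges can be built deterministically in polynomial time. Its nodes are free points, and each edge joins two $L_1$-visible points and has their $L_1$ distance as its length.*

The second result concerns a supply point that ranges over a list of candidates, as in Section 4 of [2].

**Theorem 2.** *(i) If $8(s+2)\le n$, there are a layout of $n$ facilities and a finite set $Q$ of free points with the following property. In every exact network with at most $s$ auxiliary nodes, attaching a point of $Q$ takes at least $n\log r/(64r)$ edges on average over $Q$.*

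*(ii) Given any layout and any nonempty finite set $Q$ of free points, the network of Theorem 1(ii) can be chosen so that attaching a point of $Q$ takes $O(n\log r/r)$ edges on average over $Q$. The time is polynomial in $n$ and $|Q|$.*

The barriers enter our construction only through the next lemma, which is a form of a standard observation. We use the following consequence of [2, Lemma 3], itself based on [1]: if two free points are not $L_1$-visible, some shortest feasible path between them contains a facility vertex different from both.

**Lemma 1.** *Let $U$ be a finite set of free points containing all facility vertices. Any $u,v\in U$ are joined by a sequence $u=u_0,\dots,u_k=v$ in $U$ such that every $R(u_{i-1},u_i)$ is free and $\sum_i\|u_i-u_{i-1}\|=d_1(u,v)$.*

**Proof.** We use induction on $d_1(u,v)$, which takes finitely many values. The claim is clear if $R(u,v)$ is free. Otherwise it suffices to find a vertex $w\ne u,v$ on a shortest feasible path. By the result just quoted, we may assume that $u$ and $v$ are $L_1$-visible. By symmetry, let $u=(0,0)$ and $v=(a,b)$ with $a,b>0$, and let the one-bend path through $c=(a,0)$ be feasible.

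A facility whose interior meets $R(u,v)$ but avoids this path has its lower right vertex in $(0,a]\times[0,b)$. Among these vertices choose $w=(x,y)$ with $x-y$ largest. Then $R(w,c)$ is free, since a facility whose interior met it would provide a larger value. Hence the path $u,(x,0),w,(a,y),v$ is feasible, and its length is $a+b$. ■

A sequence of points is *monotone* if its abscissae and its ordinates each form a monotone sequence. Such a sequence stays in the rectangle spanned by its ends, and its $L_1$ length equals the $L_1$ distance between them.

We remove ties by *ranking*. Given a list of $N$ points, possibly with repetitions, replace each coordinate by its rank, breaking ties arbitrarily. The result has one point in each row and column of $\{1,\dots,N\}^2$. The map from ranks back to coordinates is nondecreasing on each axis. It therefore preserves monotone sequences and the relation $z\in R(u,v)$.

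## 3. A lower bound for arbitrary networks

We first give each node of an exact network a position in the plane. Nodes that cannot reach a terminal are useless and are deleted. Put $\varphi(x,y)=x+y$, and let $\mathrm{dist}$ denote distance in the network. For a node $w$, consider the terminals $t$ that minimize $\varphi(t)+\mathrm{dist}(t,w)$. Define the *position* $z(w)$ as their coordinatewise maximum.

**Lemma 2.** *Every terminal $t$ has $z(t)=t$. Let $a$ be a terminal and let $b$ be a terminal or an attached point, with $a\le b$ and $d_1(a,b)=\|b-a\|$. Then each node $w$ of the network on a simple shortest path from $a$ to $b$ has $z(w)\in R(a,b)$.*

**Proof.** Let $\lambda$ be the length of the part of the path from $w$ to $b$. Every terminal $t$ satisfies
$$\mathrm{dist}(t,w)+\lambda\ \ge\ \|b-t\|\ \ge\ \varphi(b)-\varphi(t),$$
and both inequalities are equalities for $t=a$. Thus $a$ is one of the minimizers defining $z(w)$. Every other minimizer $t$ also gives equality, which forces $t\le b$. Hence $a\le z(w)\le b$. The first claim is the case $a=b=w=t$. ■

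We now describe the layout. Let $k=2^\ell$ with $\ell\ge1$, and let $g\ge1$. For $0\le i<k$, let $\rho(i)$ be obtained by reversing the $\ell$ binary digits of $i$. *Cell* $i$ is $[i,i+1)\times[\rho(i),\rho(i)+1)$. In the interior of each cell place $g$ small square facilities, each lying strictly to the right of and strictly below the previous one. Any further facilities are placed outside $[0,k]^2$, and the floor is large enough to contain them and this square. Let $Q$ consist of the lower left corners of the $k$ cells.

**Lemma 3.** *For this layout, an exact network with at most $s$ auxiliary nodes*

*(a) has at least $g^2\ell(k/2-s)$ edges;*

*(b) needs at least $g\ell(k/2-s)$ edges in total to attach the points of $Q$;*

*(c) has at least $k\ell/2$ edges, however large $s$ is.*

**Proof.** For $j=0,\dots,\ell-1$, tile $[0,k)^2$ by $k/2$ half-open *boxes of type $j$*, of width $2^{j+1}$ and height $2^{\ell-j}$. The horizontal position of a box fixes the digits of $i$ above digit $j$, and its vertical position fixes those below digit $j$. So each box contains exactly two cells. The *lower* cell has digit $j$ equal to 0 and lies in the lower left quarter. The *upper* cell lies in the upper right quarter.

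Fix a box. Let $a$ be the upper right vertex of a square in its lower cell. Let $b$ be either the lower left vertex of a square in its upper cell, or the lower left corner of that cell. Then $R(a,b)$ lies in the box. Because the squares of a cell descend to the right, $R(a,b)$ meets no facility except at $a$ and possibly $b$. Thus $d_1(a,b)=\|b-a\|$, and $R(a,b)$ contains no terminal other than $a$ and $b$.

A point lies in at most $\ell$ boxes. Hence at least $\ell(k/2-s)$ boxes contain the position of no auxiliary node. In such a box, Lemma 2 forces a simple shortest path from $a$ to $b$ to be a single edge. The box therefore accounts for $g^2$ edges between terminals and $g$ attaching edges. Different boxes have different pairs of cells, which proves (a) and (b).

For (c), take one pair of terminals $a,b$ as above in each box. By Lemma 2, a simple shortest path between them contains an edge whose ends have positions in the left and right halves of the box. The smallest dyadic interval containing the two abscissae has length $2^{j+1}$, so the edge determines the type $j$. Boxes of one type are disjoint, so it also determines the box. The $k\ell/2$ boxes thus give distinct edges. ■

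For example, $k=2$ and $s=0$ show that $\lfloor n/2\rfloor^2$ edges can be indispensable, whatever dominance rules are used.

**Proof of Theorems 1(i) and 2(i).** Suppose $8(s+2)\le n$, so that $r=s+2$. Choose a power of two $k$ with $4r\le k<8r$, and put $g=\lfloor n/k\rfloor\ge n/(2k)$. Then $k/2-s\ge k/4$. Lemma 3(a) gives at least
$$\frac{n^2\ell}{16k}\ge\frac{n^2\log r}{128r}$$
edges. Lemma 3(b) gives an average of at least $g\ell/4\ge n\log r/(64r)$ attaching edges.

If $8(s+2)>n$, then $r>n/8$. Take $g=1$ and $\ell=\lfloor\log n\rfloor$. Lemma 3(c) gives at least $(n\log n)/8\ge n^2\log r/(64r)$ edges. ■

## 4. Points that lie in many rectangles

We ignore the barriers until Section 6. A node in $R(u,v)$ lets the trip from $u$ to $v$ be split at no extra length. We therefore look for points that lie in many such rectangles. Section 5 will also need these points to be evenly spread over the rows.

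**Lemma 4.** *Consider a simple graph with $m\ge1$ edges on $N$ points with distinct abscissae and distinct ordinates. Put $L=\lceil\log(N^2/m)\rceil$. There is a random point $z$ such that*

*(a) its abscissa is one of the $N$ abscissae, and its ordinate is uniform among the $N$ ordinates;*

*(b) the expected number of edges $uv$ with $z\in R(u,v)$ is at least $m^2/(2^{13}N^2L)$.*

**Proof.** If $m<64NL$, let $z$ be uniform among the $N$ points. The expectation is at least $2m/N$, which suffices. Otherwise put
$$g=\left\lfloor \frac{m}{64NL}\right\rfloor\ge \frac{m}{128NL}.$$
It is enough to obtain the expectation $gm/(64N)$. If at least $m/4$ edges have more than $g$ of the points in their rectangles, a uniform point again suffices. We assume that this is not so.

*Levels.* Split the points as evenly as possible by a vertical line, and repeat within each strip, for $L$ rounds in all. A final strip has at most $\lceil N/2^L\rceil$ points. Hence at most $N^2/2^{L+1}\le m/2$ edges have both ends in one final strip. Every other edge has a *level*, the round in which its ends were separated, and a *cut*, the line that separated them. Edges of the same level with a common end have the same cut.

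Retain the edges that have a level and whose rectangles contain at most $g$ points. At least $m/4$ edges are retained, and we discard the rest.

*Ports.* Replace each point by four *ports*, one for each quadrant. At each end, an edge uses the port of the quadrant into which it leaves. The *$x$-range* and *$y$-range* of an edge are the projections of its rectangle, and their lengths are its width and height. At any port the $x$-ranges are nested, and so are the $y$-ranges.

A *group* consists of the edges of one level at one port. In each group mark the $g$ edges of least height and the $g$ edges of greatest height, marking all edges if there are fewer than $2g$. At most $8gNL\le m/8$ edges are marked. Call an edge *good* if it is marked at neither end. There are at least $m/8$ good edges. They have the following property.

(∗) *If good edges $e$ and $f$ share a port and $f$ has the larger level, then the $x$-range of $f$ lies between that port and the cut of $e$, and the $y$-range of $f$ contains that of $e$.*

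The first assertion holds for every edge in the group of $f$ at that port, because its ends were still in one strip after the cut of $e$ was made. If $f$ were not taller than $e$, the rectangle of $e$ would contain the far ends of $f$ and of the $g$ edges of least height in that group. These are $g+1$ points, which is impossible. This proves (∗).

*Matchings.* For each level $j$, build a matching $M_j$ on the ports from the good edges of that level. While such edges remain, choose a port $u$ with the largest number of them, and let $e=uv$ be the narrowest remaining one at $u$. Add $e$ to $M_j$, call $u$ its *tail*, and let $B(e)$ be the set of remaining edges at $u$, including $e$. Then delete the remaining edges of level $j$ at $u$ and $v$. At most $2|B(e)|$ edges are deleted, so
$$\sum_j\sum_{e\in M_j}|B(e)|\ge m/16. \tag{1}$$

*Walkers.* Place one walker at each of the $4N$ ports. For $j=1,\dots,L$ in turn, exchange the walkers at the two ends of every edge of $M_j$. Suppose a walker visits $v_0,\dots,v_k$ along $e_1,\dots,e_k$. Assign to it the point
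$$z=(x(v_k),\,y(v_0)).$$
The levels increase along its route. Applying (∗) forwards and backwards along the route gives two facts for each $i$:

- $y(v_0)$ lies in the $y$-range of every good edge at $v_{i-1}$ with the level of $e_i$;
- $x(v_k)$ lies in the closed interval between the cut of $e_i$ and $x(v_i)$.

Suppose $v_{i-1}$ is the tail of $e_i$. Take $f=v_{i-1}w\in B(e_i)$, and let $h$ be one of the $g$ tallest edges in the group of $f$ at $w$. Since $f$ is good, $h$ is taller than $f$, so its $y$-range contains $y(v_0)$. The edges $e_i$, $f$ and $h$ have the same cut. Since $f$ is at least as wide as $e_i$, the abscissa $x(v_i)$ lies between this cut and $x(w)$. The $x$-range of $h$ covers that interval and so contains $x(v_k)$. Thus $z$ lies in the rectangle of $h$.

The edge $h$ determines $i$ through its level. It also determines $w$, and hence $f$, because $w$ is its end on the same side of the cut as $v_i$. So $z$ lies in at least $g\sum|B(e_i)|$ rectangles, where the sum is over the edges that this walker crosses from the tail.

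Every matched edge is crossed from its tail by exactly one walker. By (1), a uniformly chosen walker gives an expectation of at least $gm/(64N)$. Its starting point is uniform among the $N$ points, which gives (a). ■

Let $\Gamma=\{1,\dots,N\}^2$, and let $K$ be the convex set of probability distributions on $\Gamma$ that give each row mass $1/N$.

**Lemma 5.** *Let $\nu,\alpha\in K$ be rational. Let $w(p,v)$ be rational weights on $\Gamma\times\Gamma$ with $0\le w(p,v)\le\nu(p)\alpha(v)$ and total $\delta>0$. Then some $\mu\in K$ satisfies*
$$\sum_{p,v}w(p,v)\,\mu(R(p,v))\ \ge\ \frac{\delta^2}{2^{17}\log(2/\delta)}.$$

**Proof.** Let $M$ be a common denominator of all the data. Take $M\nu(p)$ red copies of each $p$ and $M\alpha(v)$ blue copies of each $v$. Join exactly $M^2w(p,v)$ of the pairs consisting of a red copy of $p$ and a blue copy of $v$. This gives a simple graph with $2M$ points and $\delta M^2$ edges.

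Rank the copies and apply Lemma 4. Here $L=\lceil\log(4/\delta)\rceil\le3\log(2/\delta)$, and the expected number of rectangles containing $z$ is at least $\delta^2M^2/(2^{15}L)$. Map $z$ back to $\Gamma$, and let $\mu$ be its distribution. Each row of $\Gamma$ holds a fraction $1/N$ of the copies, so $\mu\in K$. Containment in rectangles is preserved, and division by $M^2$ gives the claim. ■

## 5. Simultaneous location of the auxiliary nodes

Let $V\subset\Gamma$ have one point in each row and column, and let $\sigma$ be an integer with $2\le\sigma\le N$. Given $S\subseteq\Gamma$, call a pair $(p,v)$ *open* if $R(p,v)$ contains no point of $S$ other than $p$ and $v$. Let $Z_1$ and $Z_2$ be the numbers of open pairs in $V\times V$ and in $V\times S$. Open pairs will become edges, so we need both numbers to be small.

The difficulty is that the pairs counted by $Z_2$ change with $S$. The algorithm below maintains a distribution for the new nodes. It repeatedly moves mass into lightly covered rectangles, including those spanned by the new nodes themselves. Let $\nu\in K$ be the uniform distribution on $V$.

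**Algorithm 1.**

*Step 1:* Put $\mu_1=\nu$. For $i=1,\dots,N^6$, compute
$$\alpha_i=\frac{\nu+\mu_i}{2},\qquad \theta_i(p,v)=\sigma\mu_i(R(p,v)),\qquad G_i(z)=\sum_{p,v:\ z\in R(p,v)}\frac{\nu(p)\alpha_i(v)}{(1+\theta_i(p,v))^3},$$
and let $\mu_{i+1}$ be the point of $K$ nearest to $\mu_i+N^{-4}G_i$ in the Euclidean norm.

*Step 2:* Select an index $i\le N^6$ that minimizes
$$A_i=\sum_{p,v}\frac{\nu(p)\alpha_i(v)}{(1+\theta_i(p,v))^2}.$$

*Step 3:* Consider the random set $S$ that contains each $z\in\Gamma$ independently with probability $\sigma\mu_i(z)$, and put
$$\Phi=\frac{|S|}{\sigma}+\frac{Z_1}{30N^2A_i}+\frac{Z_2}{30N\sigma A_i}.$$
Decide the membership of the points of $\Gamma$ one at a time, never increasing the conditional expectation of $\Phi$. Return the resulting set $S$.

The probabilities in Step 3 are valid because $\mu_i(z)\le1/N\le1/\sigma$.

**Lemma 6.** *Algorithm 1 returns a set with $|S|\le3\sigma$, $Z_1=O(N^2\log\sigma/\sigma)$ and $Z_2=O(N\log\sigma)$.*

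**Proof.** We begin with the standard estimate of [13]. Write $|\cdot|_2$ for the Euclidean norm, and put $\eta=N^{-4}$ and $I=N^6$. Projection onto $K$ does not increase the distance to any $\mu\in K$. Therefore
$$|\mu_{i+1}-\mu|_2^2\le|\mu_i-\mu|_2^2-2\eta\langle G_i,\mu-\mu_i\rangle+\eta^2|G_i|_2^2 .$$
The entries of $G_i$ lie in $[0,1]$, so $|G_i|_2^2\le N^2$. Also $|\mu_1-\mu|_2^2\le2$. Summing over $i$ gives
$$\frac1I\sum_{i=1}^I\langle G_i,\mu-\mu_i\rangle\le\frac1{\eta I}+\frac{\eta N^2}{2}\le\frac2{\sigma^2}. \tag{2}$$

Choose $i$ uniformly from $1,\dots,I$ and then $v$ from $\alpha_i$. Independently choose $p$ from $\nu$. Put $\theta=\theta_i(p,v)$ and $A=\mathbb E[(1+\theta)^{-2}]$, so that $A$ is the average of the $A_i$. Since $\mu_i(R(p,v))=\theta/\sigma$, inequality (2) yields
$$\mathbb E\left[\frac{\mu(R(p,v))}{(1+\theta)^3}\right]\le\frac A\sigma+\frac2{\sigma^2}\qquad\text{for every }\mu\in K. \tag{3}$$

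We next find a $\mu$ for which the left side is large. We have
$$A=\int_0^\infty\frac{2\Pr[\theta\le\tau]}{(1+\tau)^3}\,d\tau,\qquad\int_0^\infty\frac{2\,d\tau}{(1+\tau)^{3/2}}=4 .$$
Hence some $\tau\ge0$ satisfies
$$\delta:=\Pr[\theta\le\tau]\ge\frac A4(1+\tau)^{3/2}.$$
Let $w(p,v)$ be the probability that the pair $(p,v)$ is chosen and $\theta\le\tau$. These weights are rational and sum to $\delta$. They satisfy $w(p,v)\le\nu(p)\bar\alpha(v)$, where $\bar\alpha\in K$ is the average of the $\alpha_i$. For the distribution $\mu$ of Lemma 5, the left side of (3) is at least
$$\frac{\delta^2}{2^{17}(1+\tau)^3\log(2/\delta)}\ \ge\ \frac{A^2}{2^{21}\log(8/A)} .$$
If $A\ge1/\sigma$, the right side of (3) is at most $3A/\sigma$, and $\log(8/A)\le4\log\sigma$. It follows that
$$A\le2^{25}\,\frac{\log\sigma}{\sigma}. \tag{4}$$
If $A<1/\sigma$, then (4) is immediate. The index selected in Step 2 has $A_i\le A$.

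Now consider the random set of Step 3. The inclusion probabilities of the points in $R(p,v)\setminus\{p,v\}$ sum to at least $\theta_i(p,v)-2$. Using $e^\theta\ge(1+\theta)^2/2$, we obtain
$$\Pr[(p,v)\text{ is open}]\le e^{2-\theta_i(p,v)}\le\frac{15}{(1+\theta_i(p,v))^2}.$$
This event is independent of whether $v\in S$. Since $\nu\le2\alpha_i$ and $\mu_i\le2\alpha_i$, we get
$$\mathbb E Z_1\le30N^2A_i,\qquad \mathbb E Z_2\le30N\sigma A_i,\qquad \mathbb E|S|=\sigma .$$
Thus $\mathbb E\Phi\le3$, and the returned set has $\Phi\le3$. Each of the three terms of $\Phi$ is then at most 3, and (4) completes the proof. ■

The running time of Algorithm 1 is polynomial in $N$. The projection in Step 1 separates by rows. In each row one subtracts a common constant and replaces negative entries by zero. The constant is found by sorting, and the result is rational. In Step 3, each conditional expectation is a sum of $O(N^3)$ products of $O(N^2)$ known factors. Lemmas 4 and 5 are used only in the analysis, so their large auxiliary graphs are never built.

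## 6. Construction of the network in the presence of barriers

A *monotone network* for a point set $P$ is a graph on points of the plane in which every two points of $P$ are joined by a path whose nodes form a monotone sequence. Each edge has its $L_1$ length.

**Lemma 7.** *Let $P$ have $N$ points, and let $2\le\sigma\le N$ be an integer. A monotone network for $P$ with at most $6\sigma$ further nodes and $O(N^2\log\sigma/\sigma)$ edges can be built in polynomial time.*

**Proof.** Rank $P$ to obtain $V$, and let Algorithm 1 produce $S$. Make an edge of every open pair in $V\times(V\cup S)$. By Lemma 6 and $\sigma\le N$, there are $O(N^2\log\sigma/\sigma)$ such edges.

We claim that any $u,v\in V\cup S$ are joined by a monotone sequence in which each step is an edge or has both ends in $S$. This is clear if $u,v\in S$ or if the pair is open. Otherwise $R(u,v)$ contains some $z\in S\setminus\{u,v\}$. Both $\|u-z\|$ and $\|z-v\|$ are smaller than $\|u-v\|$. By induction there are suitable sequences from $u$ to $z$ and from $z$ to $v$, and their concatenation is monotone.

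Map the points and edges back to the original coordinates, dropping loops, and let $S_1$ be the image of $S$. By the claim, it remains only to add a monotone network for $S_1$, where $|S_1|\le3\sigma$.

While $|S_j|\ge12$, repeat the same stage on $S_j$ with parameter $\lfloor|S_j|/6\rfloor$. This adds $O(|S_j|\log|S_j|)$ edges and leaves a set $S_{j+1}$ of size at most $|S_j|/2$. Join all pairs in the last set. Altogether $\sum_j|S_j|\le6\sigma$, and the stages after the first add $O(\sigma\log\sigma)$ edges. ■

**Proof of Theorem 1(ii).** Put $\sigma=\lfloor\min\{s,n\}/9\rfloor$. If $\sigma\ge2$, then $\sigma=\Theta(r)$, and we apply Lemma 7 to $T$. If $\sigma<2$, then $2\le r\le19$, and we take the complete graph on $T$. In both cases we have a monotone network for $T$ within the required bounds.

Delete every edge $uv$ for which $R(u,v)$ is not free, and delete the nodes that are not free. Each surviving edge joins $L_1$-visible points, so no distance in the network is smaller than $d_1$.

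Suppose two terminals span a free rectangle. A monotone path between them stays in that rectangle, so all its edges survive. By Lemma 1, concatenations of such paths attain the $d_1$ distance between any two terminals. Hence the network is exact. ■

**Proof of Theorem 2(ii).** Let $\sigma$ be as before. We first find a set $S_0$ of at most $3\sigma$ points and, for each $q\in Q$, a set of *gateways* in $T\cup S_0$, such that

(∗∗) *for every terminal $t$, the rectangle $R(q,t)$ contains a gateway of $q$.*

If $\sigma<2$, take $S_0=\emptyset$ and let all terminals be gateways. Their number is $O(n)$, as required.

If $\sigma\ge2$, form a list with $|Q|$ copies of each terminal and $|T|$ copies of each point of $Q$. Its length is $N=2|T||Q|$. Rank the list and apply Algorithm 1. Let $S$ be the output and $S_0$ its image in the original coordinates. To each ranked copy $q'$ of a point $q\in Q$ assign two kinds of gateways:

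- the images of the points $z\in S$ for which $(q',z)$ is open;
- the terminals all of whose copies form open pairs with $q'$.

These gateways satisfy (∗∗). Indeed, if $t$ is not itself a gateway, it has a copy $t'$ for which $R(q',t')$ meets $S$. A point $z$ of $S\cap R(q',t')$ nearest to $q'$ forms an open pair with $q'$, and its image lies in $R(q,t)$.

The average number of gateways over the $N/2$ copies $q'$ is at most
$$\frac2N\left(Z_2+\frac{Z_1}{|Q|}\right)=O\!\left(\log\sigma+\frac{|T|\log\sigma}{\sigma}\right)=O\!\left(\frac{n\log r}{r}\right).$$
For each $q$, keep the copy with the fewest gateways. The same bound then holds on average over $Q$.

Now build the network of Theorem 1(ii), starting from a monotone network for $T\cup S_0$. It has at most $9\sigma\le s$ auxiliary nodes and $O(n^2\log r/r)$ edges. Join $q$ to each gateway $z$ for which $R(q,z)$ is free, by an edge of length $\|q-z\|$. No distance from $q$ is then smaller than $d_1$.

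If $t$ is a terminal and $R(q,t)$ is free, (∗∗) provides a gateway in this rectangle. The edge from $q$ to that gateway, followed by a monotone path to $t$, has length $\|q-t\|$. Finally, Lemma 1 applied to $T\cup\{q\}$ shows that a shortest trip from $q$ to any terminal consists of one such step followed by a trip between terminals. Hence $q$ is attached. ■

## 7. Conclusion

We have determined, up to a constant factor, the worst-case size of an exact distance network among rectangular barriers for every budget of auxiliary nodes. On the nodes used by Wang et al., quadratically many edges can be unavoidable. With $2\le s\le n$ added nodes the optimum is $\Theta(n^2\log s/s)$. It reaches $\Theta(n\log n)$ at $s=n$, and no number of further nodes lowers that order.

With $s=n$, one shortest path search from an attached supply point takes $O(n\log n)$ time [14]. By [2, Lemma 1], this search and the four probes from the supply point identify all optimal I/O points. For a single source, $O(n\log n)$ shortest path algorithms were already known [15], so our gain lies in the size of one network that serves many sources. Our construction has large constants and a high polynomial running time, and we do not claim that it yields a faster location algorithm.

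Two questions remain. The first is whether an optimal network can be built in near-linear time. The second is whether the average in Theorem 2(ii) can be replaced by a bound for every supply location. The latter is closely related to dominance range searching with linear storage in idempotent semigroups, for which Afshani [16] treats well-distributed point sets.
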